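\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Asm}[Def]{Assumption}
\newtheorem*{Thm*}{Theorem}

\def\d{\mathrm{d}}\def\eps{\varepsilon}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\F{\mathbb{F}}\def\G{\mathbb{G}}\def\K{\mathbb{K}}\def\V{\mathbb{V}}
\def\bE{\mathbf{E}}\def\bP{\mathbf{P}}
\def\sA{\mathscr{A}}\def\sB{\mathscr{B}}\def\sC{\mathscr{C}}\def\sD{\mathscr{D}}
\def\sF{\mathscr{F}}\def\sG{\mathscr{G}}\def\sH{\mathscr{H}}
\def\sP{\mathscr{P}}\def\sQ{\mathscr{Q}}
\def\cL{\mathcal{L}}\def\cJ{\mathcal{J}}
\def\fm{\mathfrak{m}}\def\fs{\mathfrak{s}}
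\def\dn{\delta_\nu}\def\one{\mathbf{1}}\def\sgn{\operatorname{sgn}}

\title{When Mean Field Optima Are Nash Equilibria:\\
Sharp Conditions on the Basis, and Lipschitz Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
H\"ofer and Soner showed that minimizers of a mean field control problem with path dependence, jumps and common noise are Nash equilibria of a potential game, provided that the value is invariant under changes of the probability basis. We determine exactly on which bases this hypothesis can be dropped. Consider Lipschitz dynamics that do not depend on the law, and Borel costs of quadratic growth that are differentiable along mixtures of laws. Minimizers are equilibria for all such data if and only if the initial $\sigma$-algebra is saturated. For costs that are also continuous in the law, the exact condition is that it be atomless. For costs that are upper semicontinuous in state and law, no condition is needed. The positive results extend to costs that are locally Lipschitz functions of a differentiable Banach-valued statistic of the law, with a generalized gradient in place of the derivative. If the costs are locally Lipschitz in state and law, and the derivatives in the law are continuous, then on every basis all coefficients of the dynamics may also be Lipschitz functions of a Lipschitz statistic of this kind. No invertibility of the drift and no derivative in the state is required.
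\end{abstract}

\section{Introduction}

Mean field games (MFGs), which originate with Lasry \& Lions \cite{LL} and Huang, Malham\'e \& Caines \cite{HMC}, describe competition among a continuum of small players. In a mean field control (MFC) problem, the same population obeys a planner. The planner's optimum is usually not an equilibrium. One expects it to become one when each player is charged the marginal cost that she imposes on the others. The games obtained in this way are called \emph{potential}.

H\"ofer \& Soner \cite[Theorem 3.6]{HS} proved this for path-dependent problems with jumps, common noise and interaction through the controls. Their theorem has three structural hypotheses. The value must be the same on all probability bases (\emph{invariance}), the cost must be continuous and differentiable in the law, and the dynamics must not depend on the law. In \cite[Theorem 3.7]{HS}, the law of the state may also enter a drift that is invertible in the control.

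This paper asks how much of this is needed. We replace invariance by conditions on the given basis that are necessary and sufficient. We also allow nonsmooth interactions, in the cost and in every coefficient of the state equation.

\subsection{The Two Problems and the Main Results}

Fix a filtered space $(\Omega,\sF,\F,\P)$ carrying idiosyncratic Brownian and Poisson noises $(W,N)$ and common ones $(W^0,N^0)$. For a control $\alpha$, put $Z_t=(X_{\cdot\wedge t},\alpha_t)$ and let $\nu_t$ be the law of $Z_t$ given the common noise. The state solves
\begin{equation}\label{eq:intro}
\begin{gathered}
\d X_t=b_t\,\d t+\sigma_t\,\d W_t+\sigma^0_t\,\d W^0_t
+\int\lambda_t(\zeta)\,\widetilde N(\d t,\d\zeta)+\int\lambda^0_t(\zeta)\,\widetilde N^0(\d t,\d\zeta),\\
(b_t,\sigma_t,\sigma^0_t,\lambda_t,\lambda^0_t)=B\big(t,Z_t,\Phi(t,Z_t,\nu_t)\big).
\end{gathered}
\end{equation}
The planner minimizes
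\begin{equation}\label{eq:c}
J(\alpha)=\E\Big[\int_0^Tc(t,Z_t,\nu_t)\,\d t+c(T,Z_T,\nu_T)\Big],
\qquad c(t,z,\nu)=F(t,z,\nu)+R\big(t,z,\Phi(t,z,\nu)\big).
\end{equation}
The \emph{statistic} $\Phi$ takes values in a separable Banach space $\K$. The maps $F$ and $\Phi$ are differentiable along mixtures of laws, whereas $B$ is only Lipschitz, and $R$ only locally Lipschitz, in the statistic. The setting of \cite[Theorem 3.6]{HS} has $\K=\{0\}$ and $R=0$. Another choice of $\K$ covers data that are merely Lipschitz in the law of $(X_t,\alpha_t)$ for the $1$-Wasserstein distance.

In the game, a player takes the flow $\nu^*$ generated by a control $\alpha^*$ as given. She pays $c$ plus the tax
\begin{equation}\label{eq:taxintro}
\tau_t(z)=\E\Big[\dn F(t,Z^*_t,\nu^*_t)(z)+\big\langle P_t,\dn\Phi(t,Z^*_t,\nu^*_t)(z)\big\rangle\,\Big|\,W^0,N^0\Big].
\end{equation}
The \emph{price} $P$ must be a generalized gradient of the social cost of $\alpha^*$ with respect to shifts of the statistic. For $\K=\{0\}$ there is no price, and this is the game of \cite{HS}.

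Recall that $\sF_0$ is \emph{saturated} if it is not countably generated, up to null sets, on any event of positive probability.

\begin{Thm*}
Under the growth, Lipschitz and differentiability conditions of Assumptions \ref{asm:state} and \ref{asm:cost}, every minimizer of $J$ is a Nash equilibrium, for some price, in each of the following cases.
\begin{enumerate}[(1)]
\item The dynamics do not depend on the law, and $\sF_0$ is saturated.
\item The dynamics do not depend on the law, $\sF_0$ is atomless, and $c$ is upper semicontinuous in the law.
\item The dynamics do not depend on the law, and $c$ is jointly upper semicontinuous in state and law.
\item The dynamics are Lipschitz and the costs locally Lipschitz in state and law, and $\dn F$, $\dn\Phi$ are continuous.
\end{enumerate}
The conditions on $\sF_0$ are sharp. On every basis that violates the one in (1), or the one in (2), there are bounded data of the corresponding class for which $J$ has a minimizer and the game has no equilibrium.
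\end{Thm*}

The precise statements are Theorems \ref{thm:main} and \ref{thm:sharp}. No continuity in the control is assumed, and local minimizers are included. Case (3) contains every situation in which \cite{HS} verifies the hypotheses of its Theorem 3.6. Cases (1) and (2) contain problems for which invariance is false, and case (1) admits costs that depend on the density. If the value is finite and the action set is bounded, then in all four cases there are $\eps$-optimal $\eps$-equilibria for every $\eps>0$, even when no minimizer exists (Corollary \ref{cor:ekeland}).

Case (4) needs locally Lipschitz costs, so it does not contain \cite[Theorem 3.7]{HS}. Without invertibility, H\"older costs are not enough; see Section \ref{ssec:limits}.

\subsection{Background and Related Work}

The variational structure of MFGs was observed in \cite{LL}; see \cite{BC,Gr} for the analytic theory. Carmona, Dayan\i kl\i, Delarue \& Lauri\`ere \cite{CDDL} design incentives that implement the social optimum when the drift is the control and the costs are smooth. Carmona, Tangpi \& Zhang \cite{CTZ} construct potential equilibria in the weak formulation. Guo, Wang \& Zhang \cite{GWZ} treat approximately potential games. Amato, Cannerozzi \& Ferrari \cite{ACF} prove a converse for convex singular control problems. Nonsmooth \emph{convex} potentials have been handled by duality, for instance in \cite{BLP,CMS}. We assume no convexity.

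For law-dependent dynamics, the known link identifies the Pontryagin system of the planner with that of a game; see \cite[Section 6.2.5]{CD} and \cite[Remark 3.2]{ACF}. Maximum principles with common noise are proved in \cite{BWWY,SS}. These results differentiate the data in the state and give a pointwise necessary condition. Here the conclusion is global optimality for the player.

Invariance is studied in \cite{CGKPR,DPT} and \cite[Section 7]{HS}, and \cite{CGKPR} shows that it can fail without continuity. It is noted in \cite[Remark 4.3]{HS} that a rich basis with a deterministic initial state is enough for the argument there. Saturated spaces are due to Hoover \& Keisler \cite{HK}. Keisler \& Sun \cite{KS} showed that saturation characterizes the existence of pure equilibria in static large games, and our result on saturation is in the same spirit.

Several ideas in the proof are borrowed. Letting a small fraction of the population deviate is the argument of \cite{HS}. Randomizing with early Brownian increments comes from \cite{DPT}, and our coins are mixing in the sense of R\'enyi \cite{Re}. Combining convexity in the control with a first-order expansion in the remaining variables is classical \cite{IT}. We use the subdifferential of Michel \& Penot \cite{MP} and the Hahn--Banach argument of Mazur \& Orlicz \cite{MO}.

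\medskip
Section \ref{sec:setting} fixes the setting and Section \ref{sec:main} states the results. The main theorem is proved in Section \ref{sec:proof}, and Section \ref{sec:special} treats special cases. Section \ref{sec:examples} contains the examples, including the proof of sharpness. Section \ref{sec:pure} proves the purification theorem that takes the place of invariance.

\section{Notation and Setting}\label{sec:setting}

Let $\sD$ be the Skorokhod space of c\`adl\`ag paths $[0,T]\to\R^n$. We write $\|x\|_t=\sup_{s\le t}|x(s)|$ and $\|x\|=\|x\|_T$. The action set $U$ is a non-empty Borel subset of a Euclidean space. On $S=\sD\times U$ we put $|z|^2=\|x\|^2+|a|^2$ for $z=(x,a)$, and define $|z-z'|$ in the same way. The space $\sP_2(S)$ consists of the Borel probability measures with $\fs(\nu):=\int|z|^2\,\nu(\d z)<\infty$, and $\fm$ is the $2$-Wasserstein distance with cost $|z-z'|^2$.

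Measurability refers to the Skorokhod topology and to weak convergence. For these, $\fm$ is lower semicontinuous and hence Borel. Continuity refers to $\|\cdot\|$ and $\fm$, which is a weaker requirement on a function than continuity for the Skorokhod distance. The letter $C$ denotes a constant that may change from line to line.

We fix a separable Banach space $(\K,|\cdot|)$ and a convex Borel set $\sQ\subset\sP_2(S)$ on which the data are defined.

\begin{Def}\label{def:diff}{\rm
A map $\phi$ from $\sQ$ to $\K$ or $\R$ is \emph{differentiable along mixtures} if there is a Borel map $\dn\phi$ on $\sQ\times S$ such that, for all $\nu,\rho\in\sQ$,
\begin{equation}\label{eq:lin}
\phi(\rho)-\phi(\nu)=\int_0^1\!\int_S\dn\phi(\nu+s(\rho-\nu))(z')\,(\rho-\nu)(\d z')\,\d s,
\end{equation}
and $\dn\phi(\nu+s(\rho-\nu))(z')\to\dn\phi(\nu)(z')$ as $s\downarrow0$, for $(\nu+\rho)$-almost every $z'$.}
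\end{Def}

\subsection{Bases and Controls}

A \emph{basis} is a filtered space $(\Omega,\sF,\F=(\sF_t),\P)$ satisfying the usual conditions, together with four adapted noises. These are Brownian motions $W$ and $W^0$ of dimensions $d\ge1$ and $d_0\ge0$, and Poisson random measures $N$ and $N^0$ with intensities $\d t\otimes\mathsf n$ and $\d t\otimes\mathsf n^0$. Here $\mathsf n,\mathsf n^0$ are $\sigma$-finite, possibly zero, measures on a Euclidean space. The four noises are independent, and their increments after $t$ are jointly independent of $\sF_t$. We write $\G=(\sG_t)$ for the augmented filtration of $(W^0,N^0)$, and $\sG=\sG_T$. The basis and a square integrable, $\sF_0$-measurable $X_0$ are fixed.

If $\sF_0$ is saturated, then it is atomless and has the following property, by Maharam's lemma \cite[331B]{Fr}; see also \cite{HK}.
\begin{equation}\label{eq:maharam}
\parbox{0.85\textwidth}{For every countably generated $\sC_0\subset\sF_0$ and every law on a finite set, there is an $\sF_0$-measurable random variable with this law that is independent of $\sC_0$.}
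\end{equation}

To treat running and terminal costs together, let $\pi$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$. We set $\bP=\P\otimes\pi$, write $\bE$ for the integral against $\bP$, and often omit the time variable under $\bE$.

The set $\sA$ of \emph{controls} consists of the predictable $U$-valued processes with $\|\alpha\|_2^2:=\E\int_0^T|\alpha_t|^2\,\d t<\infty$. By convention, $\alpha_T$ is a fixed element of $U$. Let $\{\alpha\neq\beta\}$ be the event that the paths of $\alpha$ and $\beta$ differ on a set of positive Lebesgue measure, and put
$$
\Delta(\alpha,\beta):=\E\Big[\one_{\{\alpha\ne\beta\}}\Big(2+\int_0^T(|\alpha_t|^2+|\beta_t|^2)\,\d t\Big)\Big].
$$
This is a metric on $\sA$, modulo equality almost everywhere, and $\|\alpha-\beta\|_2^2\le2\Delta(\alpha,\beta)$.

For a measurable process $Z$ with values in a standard Borel space, $\cL(Z)$ is its regular conditional distribution given $\sG\otimes\sB([0,T])$ under $\bP$. Thus $\cL(Z)_t$ is the law of $Z_t$ given $\sG$ for $\pi$-almost every $t$. If $Z$ is progressive, then conditioning $Z_t$ on $\sG$ or on $\sG_t$ gives the same result, and we use optional projections to choose $\cL(Z)$ $\G$-progressive. A \emph{flow} is a $\G$-progressive, $\sQ$-valued process $\eta$ with $\bE\,\fs(\eta)<\infty$.

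For probability weights $w_i$ and $\eps\in[0,1]$, the obvious couplings give
\begin{align}
\fm\Big(\sum_iw_i\cL(Z^i),\sum_iw_i\cL(Y^i)\Big)^2&\le\sum_iw_i\,\E\big[|Z^i-Y^i|^2\,\big|\,\sG\big],\label{eq:couple}\\
\fm(\nu+\eps(\rho-\nu),\nu)^2&\le2\eps(\fs(\nu)+\fs(\rho)).\label{eq:mixdist}
\end{align}

\subsection{The State Equation}

The coefficients in \eqref{eq:intro} take values in the Hilbert space
$$
\V=\R^n\times\R^{n\times d}\times\R^{n\times d_0}\times L^2(\mathsf n;\R^n)\times L^2(\mathsf n^0;\R^n).
$$
For a square integrable progressive $\V$-valued process $\theta$, let $I(\theta)$ be the sum of the five integrals in \eqref{eq:intro}. We integrate a predictable process that agrees with $\theta$ $\d\P\otimes\d t$-almost everywhere, so left limits need not be displayed. Doob's inequality gives
\begin{equation}\label{eq:doob}
\E\|I(\theta)\|_t^2\le C\,\E\int_0^t|\theta_s|^2\,\d s.
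\end{equation}

\begin{Asm}\label{asm:state}{\rm
The maps $B:[0,T]\times S\times\K\to\V$ and $\Phi:[0,T]\times S\times\sQ\to\K$ are Borel. The map $\Phi(t,z,\cdot)$ is differentiable along mixtures, with a jointly Borel derivative, and
\begin{gather*}
|B(t,x,a,y)-B(t,x',a,y')|\le C(\|x-x'\|+|y-y'|),\qquad|B(t,z,y)|\le C(1+|z|+|y|),\\
|\Phi(t,z,\nu)|+|\dn\Phi(t,z,\nu)(z')|\le C(1+|z|+|z'|+\fs(\nu)^{1/2}).
\end{gather*}
Moreover, one of the following holds.
\begin{enumerate}[(I)]
\item (Law-independent dynamics). $B$ does not depend on $y$, and for every control the conditional law of $(X_{\cdot\wedge t},\alpha_t)$ lies in $\sQ$, $\bP$-almost everywhere.
\item (McKean--Vlasov dynamics). $\sQ=\sP_2(S)$ and $|\Phi(t,x,a,\nu)-\Phi(t,x',a,\nu')|\le C(\|x-x'\|+\fm(\nu,\nu'))$.
\end{enumerate}}
\end{Asm}

We need three versions of the state equation. In each of them $Z_t=(X_{\cdot\wedge t},\alpha_t)$.

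First, for a flow $\eta$, we write $X^{\alpha,\eta}$ and $Z^{\alpha,\eta}$ for the solution of the \emph{frozen} equation
$$
X=X_0+I\big(B(\cdot,Z,\Phi(\cdot,Z,\eta))\big).
$$

Second, a \emph{mixed control} is a formal finite convex combination $q=\sum_iw_i[\alpha^i]$ of controls. Its flow $\nu^q$ is the fixed point of
$$
\eta\mapsto\Gamma(q,\eta):=\sum_iw_i\,\cL(Z^{\alpha^i,\eta}).
$$
For $q=[\alpha]$ we write $\nu^\alpha$ and $Z^\alpha=Z^{\alpha,\nu^\alpha}$. This is the solution of \eqref{eq:intro}.

Third, let $\sH$ be the Banach space of progressive $\K$-valued processes with $\|h\|_\sH^2=\bE|h|^2<\infty$. For $h\in\sH$, we write $X^{\alpha;h}$ and $Z^{\alpha;h}$ for the solution of the \emph{shifted} equation
\begin{equation}\label{eq:shift}
X=X_0+I\big(B(\cdot,Z,\Phi(\cdot,Z,\cL(Z))+h)\big).
\end{equation}
In case (I), the state depends neither on $\eta$ nor on $h$.

\begin{Lem}\label{lem:state}
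Under Assumption \ref{asm:state}, the three problems have unique solutions with $\E\|X\|^2<\infty$, and
\begin{align}
\E\|X^{\alpha,\eta}-X^{\beta,\eta'}\|_t^2&\le C\,\E\!\int_0^t\!\Big(\fm(\eta_s,\eta'_s)^2+\one_{\{\alpha_s\ne\beta_s\}}\big(1+|Z_s^{\alpha,\eta}|^2+|\beta_s|^2+\fs(\eta_s)\big)\Big)\d s,\label{eq:E1}\\
\bE\,\fm(\nu^q,\eta)^2&\le C\,\bE\,\fm(\Gamma(q,\eta),\eta)^2,\label{eq:E2}\\
\E\|X^{\alpha;h}-X^{\alpha;h'}\|^2&\le C\|h-h'\|_\sH^2.\label{eq:E3}
\end{align}
\end{Lem}

\begin{proof}
By \eqref{eq:couple}, \eqref{eq:doob} and the Lipschitz conditions, Picard iteration converges among adapted c\`adl\`ag processes with square integrable supremum. For a mixed control, one iterates on the finite family of states. The same inequalities and Gr\"onwall's lemma give uniqueness and \eqref{eq:E3}.

For \eqref{eq:E1}, first replace $\alpha$ by $\beta$ in the integrand while keeping $X^{\alpha,\eta}$ and $\eta$. The change vanishes where $\alpha_s=\beta_s$, and elsewhere it is bounded by linear growth. The remaining difference is controlled by the Lipschitz conditions, and Gr\"onwall's lemma applies.

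Finally, put $u(t)=\E\,\fm(\nu^q_t,\eta_t)^2$. Since $\nu^q=\Gamma(q,\nu^q)$, \eqref{eq:couple} and \eqref{eq:E1} give
$$
u(t)\le2\,\E\,\fm(\Gamma(q,\eta)_t,\eta_t)^2+C\int_0^tu(s)\,\d s
$$
for $\pi$-almost every $t$. This implies \eqref{eq:E2}.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{The Control Problem}

\begin{Asm}\label{asm:cost}{\rm
The maps $F:[0,T]\times S\times\sQ\to\R$ and $R:[0,T]\times S\times\K\to\R$ are Borel. The map $F(t,z,\cdot)$ is differentiable along mixtures, with a jointly Borel derivative, and
\begin{gather*}
|F(t,z,\nu)|+|\dn F(t,z,\nu)(z')|\le C(1+|z|^2+|z'|^2+\fs(\nu)),\qquad|R(t,z,0)|\le C(1+|z|^2),\\
|R(t,z,y)-R(t,z,y')|\le C(1+|z|+|y|+|y'|)\,|y-y'|.
\end{gather*}}
\end{Asm}

The cost $c$ of \eqref{eq:c} then satisfies $|c(t,z,\nu)|\le C(1+|z|^2+\fs(\nu))$. We define
$$
\cJ(\alpha,\eta):=\bE\,c(Z^{\alpha,\eta},\eta),\qquad J(\alpha):=\cJ(\alpha,\nu^\alpha),\qquad J(q):=\sum_iw_i\,\cJ(\alpha^i,\nu^q).
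$$
The MFC problem is to minimize $J$ over $\sA$. Mixed controls are not available to the planner.

\begin{Asm}\label{asm:H}{\rm
One of the following holds. Continuity and semicontinuity are understood with time and actions fixed.
\begin{enumerate}
\item[(H1)] Case (I) holds and $\sF_0$ is saturated.
\item[(H2)] Case (I) holds, $\sF_0$ is atomless, and $c$ is upper semicontinuous in $\nu$.
\item[(H3)] Case (I) holds and $c$ is upper semicontinuous in $(x,\nu)$.
\item[(H4)] Case (II) holds, $\dn F(t,x,a,\nu)(x',a')$ and $\dn\Phi(t,x,a,\nu)(x',a')$ are continuous in $(x,\nu,x')$, and for $z=(x,a)$ and $z'=(x',a)$,
\begin{align*}
|F(t,z,\nu)-F(t,z',\nu')|&\le C\big(1+|z|+|z'|+\fs(\nu)^{1/2}+\fs(\nu')^{1/2}\big)\big(\|x-x'\|+\fm(\nu,\nu')\big),\\
|R(t,z,y)-R(t,z',y)|&\le C(1+|z|+|z'|+|y|)\,\|x-x'\|.
\end{align*}
\end{enumerate}}
\end{Asm}

\subsection{The Potential Game with a Price}

The social cost of a control $\alpha$ under a shift $h\in\sH$ is
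$$
\Psi_\alpha(h):=\bE\Big[F\big(Z,\cL(Z)\big)+R\big(Z,\Phi(Z,\cL(Z))+h\big)\Big],\qquad Z=Z^{\alpha;h}.
$$
Clearly $\Psi_\alpha(0)=J(\alpha)$. In case (I), and under (H4), $\Psi_\alpha$ is Lipschitz on bounded subsets of $\sH$. In case (I), this follows from Assumption \ref{asm:cost} and the Cauchy--Schwarz inequality, since $Z$ does not depend on $h$. Under (H4), one also uses \eqref{eq:couple} and \eqref{eq:E3}.

The Michel--Penot derivative and subdifferential of $\Psi=\Psi_\alpha$ at zero are
\begin{gather*}
\Psi^\diamond(h):=\sup_{h'\in\sH}\ \limsup_{s\downarrow0}\frac{\Psi(sh'+sh)-\Psi(sh')}{s},\\
\partial\Psi:=\{P\in\sH^*:\ P(h)\le\Psi^\diamond(h)\ \text{ for all }h\in\sH\}.
\end{gather*}
Directly from the definition, $\Psi^\diamond$ is sublinear and $|\Psi^\diamond(h)|\le C\|h\|_\sH$. The set $\partial\Psi$ is non-empty and is contained in Clarke's generalized gradient. It reduces to the G\^ateaux derivative when that exists. We call its elements the \emph{prices} of $\alpha$. Their definition involves no optimization.

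Since $\K$ is separable, each $P\in\sH^*$ is a weak$^*$ progressively measurable $\K^*$-valued process with $\bE|P|^2<\infty$, acting by $P(h)=\bE\langle P,h\rangle$; see \cite[Section 8.20]{Ed}. With its weak$^*$ $\sigma$-algebra, $\K^*$ is a standard Borel space.

Given $\alpha^*\in\sA$ and $P\in\sH^*$, put $Z^*=Z^{\alpha^*}$, $\nu^*=\nu^{\alpha^*}$ and $\Lambda=\cL(Z^*,P)$. The tax \eqref{eq:taxintro} is
\begin{equation}\label{eq:tax}
\tau_t(z):=\int\Big(\dn F(t,\tilde z,\nu^*_t)(z)+\big\langle p,\dn\Phi(t,\tilde z,\nu^*_t)(z)\big\rangle\Big)\,\Lambda_t(\d\tilde z,\d p).
\end{equation}
It is adapted to the common noise. The cost of a player who uses $\alpha$ is
$$
J_g(\alpha):=\cJ(\alpha,\nu^*)+\bE\,\tau(Z^{\alpha,\nu^*}).
$$
The growth conditions and the Cauchy--Schwarz inequality show that these integrals converge absolutely.

\begin{Def}{\rm
For $\eps\ge0$, the triple $(\alpha^*,\nu^*,P)$ is an \emph{$\eps$-equilibrium} if $\nu^*=\nu^{\alpha^*}$, $P\in\partial\Psi_{\alpha^*}$, and $J_g(\alpha^*)\le J_g(\alpha)+\eps$ for all $\alpha\in\sA$. It is a \emph{Nash equilibrium} if this holds with $\eps=0$.}
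\end{Def}

\subsection{Statements}

\begin{Thm}\label{thm:main}
Let Assumptions \ref{asm:state}, \ref{asm:cost} and \ref{asm:H} hold. Suppose that $\alpha^*\in\sA$ and $\kappa\ge0$ satisfy
\begin{equation}\label{eq:slope}
J(\beta)\ge J(\alpha^*)-\kappa\,\Delta(\beta,\alpha^*)
\end{equation}
for all $\beta$ in a $\Delta$-neighborhood of $\alpha^*$. Then there is a price $P\in\partial\Psi_{\alpha^*}$ such that
\begin{equation}\label{eq:concl}
J_g(\alpha^*)\le J_g(\alpha)+\kappa\big(2+\|\alpha\|_2^2+\|\alpha^*\|_2^2\big)\qquad\text{for all }\alpha\in\sA.
\end{equation}
In particular, every global or local minimizer $\alpha^*$ of $J$ has a price $P$ for which $(\alpha^*,\nu^{\alpha^*},P)$ is a Nash equilibrium.
\end{Thm}

\begin{Cor}\label{cor:ekeland}
Under the same assumptions, suppose that $\inf_\sA J>-\infty$. For every $\bar\alpha\in\sA$ and $\kappa>0$, there are $\alpha^*\in\sA$ and $P\in\partial\Psi_{\alpha^*}$ that satisfy \eqref{eq:concl} and $J(\alpha^*)+\kappa\Delta(\alpha^*,\bar\alpha)\le J(\bar\alpha)$. If $U$ is bounded, then for every $\eps>0$ there is an $\eps$-equilibrium with $J(\alpha^*)\le\inf_\sA J+\eps$.
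\end{Cor}

In the next theorem, the basis and $T$ are fixed and the data $(n,U,X_0,\sQ,B,F)$ vary. We call the data \emph{admissible} if $\K=\{0\}$, $R=0$, and Assumptions \ref{asm:state}(I) and \ref{asm:cost} hold. The only price is then $P=0$.

\begin{Thm}\label{thm:sharp}
\leavevmode
\begin{enumerate}[(i)]
\item Minimizers of $J$ are Nash equilibria for all admissible data if and only if $\sF_0$ is saturated.
\item Minimizers of $J$ are Nash equilibria for all admissible data with $\sQ=\sP_2(S)$ and $F,\dn F$ continuous in $\nu$ if and only if $\sF_0$ is atomless.
\end{enumerate}
If the condition on $\sF_0$ fails, then there are bounded data in the corresponding class for which $J$ has a minimizer and, for some $\eps>0$, the game has no $\eps$-equilibrium. In (ii), the cost can be taken lower semicontinuous in $(x,\nu)$.
\end{Thm}

The counterexample in (ii) satisfies every hypothesis of \cite[Theorem 3.6]{HS} except invariance. It also shows that ``upper'' cannot be replaced by ``lower'' in (H3).

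\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We let a fraction $\eps$ of the population deviate. The remaining players experience this as a shift of the statistic of order $\eps$, so their cost is a value of $\Psi_{\alpha^*}$. Their response to the shift never has to be differentiated. To first order, the shift is linear in the distribution of the deviations, and this lets the Hahn--Banach theorem select one price that deters all of them. The comparison between $\alpha^*$ and mixed controls is supplied by Theorem \ref{thm:pure}.

\subsection{Preliminaries}

\begin{Lem}\label{lem:usc}
Let $Z^0,\dots,Z^r$ be measurable $S$-valued processes with $\bE|Z^i|^2<\infty$. Let $\bar Y^k$ be measurable processes with $\bar Y^k\in\{Z^0,\dots,Z^r\}$ at each $(\omega,t)$. Suppose that measurable processes $Y^k$ and flows $\eta^k,\eta$ satisfy
$$
\bE\big[|Y^k-\bar Y^k|^2+\fm(\eta^k,\eta)^2\big]\to0,
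$$
and that the action components of $Y^k$ and $\bar Y^k$ differ on sets whose $\bP$-measure tends to zero. Put $D_k=c(Y^k,\eta^k)-c(\bar Y^k,\eta)$.

If $c$ is upper semicontinuous in $(x,\nu)$, then $\bE D_k^+\to0$. The same is true if $c$ is upper semicontinuous in $\nu$ and $Y^k=\bar Y^k$. If $c$ is continuous in $(x,\nu)$, then $\bE|D_k|\to0$.
\end{Lem}

\begin{proof}
By quadratic growth, $(D_k)$ is uniformly integrable. Every subsequence has a further subsequence along which, almost everywhere, $|Y^k-\bar Y^k|+\fm(\eta^k,\eta)\to0$ and the actions eventually agree. Semicontinuity at the finitely many points $(Z^i,\eta)$ gives $D_k^+\to0$ almost everywhere along it, and hence in $L^1$. For the last claim, apply the same argument to $-c$.
\end{proof}

Now fix $\alpha^*$ and write $\Psi=\Psi_{\alpha^*}$. For $\alpha\in\sA$, put $\rho^\alpha=\cL(Z^{\alpha,\nu^*})$ and
\begin{gather*}
h^\alpha_t:=\int\dn\Phi(t,Z^*_t,\nu^*_t)(z')\,(\rho^\alpha_t-\nu^*_t)(\d z'),\qquad
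g^\alpha_t:=\int\dn F(t,Z^*_t,\nu^*_t)(z')\,(\rho^\alpha_t-\nu^*_t)(\d z'),\\
\ell(\alpha):=\cJ(\alpha,\nu^*)-\cJ(\alpha^*,\nu^*)+\bE\,g^\alpha.
\end{gather*}
The growth conditions give $h^\alpha\in\sH$ and $g^\alpha\in L^1(\bP)$.

\begin{Lem}\label{lem:tax}
For every $P\in\sH^*$ and $\alpha\in\sA$, we have $J_g(\alpha)-J_g(\alpha^*)=\ell(\alpha)+P(h^\alpha)$.
\end{Lem}

\begin{proof}
The flows $\rho^\alpha,\nu^*$ and the tax are measurable with respect to the common noise. Conditioning on it and using Fubini's theorem, we obtain
$$
\bE\big[g^\alpha+\langle P,h^\alpha\rangle\big]=\bE\int\tau(z')\,(\rho^\alpha-\nu^*)(\d z')=\bE\big[\tau(Z^{\alpha,\nu^*})-\tau(Z^*)\big].
$$
Adding $\cJ(\alpha,\nu^*)-\cJ(\alpha^*,\nu^*)$ gives the claim.
\end{proof}

\subsection{The Cost of a Small Deviating Group}

\begin{Prop}\label{prop:exp}
Let $q=\sum_{i=1}^rw_i[\alpha^i]$ and $q^\eps=(1-\eps)[\alpha^*]+\eps q$. As $\eps\downarrow0$,
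$$
J(q^\eps)=\Psi\Big(\eps\sum_{i=1}^rw_ih^{\alpha^i}\Big)+\eps\sum_{i=1}^rw_i\,\ell(\alpha^i)+o(\eps).
$$
\end{Prop}

\begin{proof}
\emph{Step 1: an exact identity.} Put $\alpha^0=\alpha^*$ and
$$
\nu^\eps=\nu^{q^\eps},\qquad Z^{\eps,i}=Z^{\alpha^i,\nu^\eps},\qquad\mu^\eps=\cL(Z^{\eps,0}),\qquad\rho^\eps=\sum_{i=1}^rw_i\cL(Z^{\eps,i}).
$$
Then $\nu^\eps=\mu^\eps+\eps(\rho^\eps-\mu^\eps)$. Define
$$
h^\eps=\Phi(Z^{\eps,0},\nu^\eps)-\Phi(Z^{\eps,0},\mu^\eps),\qquad g^\eps=F(Z^{\eps,0},\nu^\eps)-F(Z^{\eps,0},\mu^\eps).
$$
The process $h^\eps$ belongs to $\sH$, and $Z^{\eps,0}$ solves \eqref{eq:shift} with control $\alpha^*$ and shift $h^\eps$. By uniqueness, $\cJ(\alpha^*,\nu^\eps)=\Psi(h^\eps)+\bE\,g^\eps$. Therefore
\begin{equation}\label{eq:exact}
J(q^\eps)=\Psi(h^\eps)+\bE\,g^\eps+\eps\sum_{i=1}^rw_i\big(\cJ(\alpha^i,\nu^\eps)-\cJ(\alpha^*,\nu^\eps)\big).
\end{equation}
Since $\Psi$ is Lipschitz near zero, it remains to show that
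\begin{equation}\label{eq:limits}
\frac{h^\eps}{\eps}\to\sum_{i=1}^rw_ih^{\alpha^i}\ \text{ in }\sH,\qquad
\frac{g^\eps}{\eps}\to\sum_{i=1}^rw_ig^{\alpha^i}\ \text{ in }L^1(\bP),\qquad
\cJ(\alpha^i,\nu^\eps)\to\cJ(\alpha^i,\nu^*)
\end{equation}
for $0\le i\le r$. With $\mu^{\eps,s}=\mu^\eps+s\eps(\rho^\eps-\mu^\eps)$, formula \eqref{eq:lin} reads
\begin{equation}\label{eq:quot}
\frac{h^\eps}{\eps}=\int_0^1\!\int\dn\Phi(Z^{\eps,0},\mu^{\eps,s})(z')\,(\rho^\eps-\mu^\eps)(\d z')\,\d s.
\end{equation}
The same formula holds for $g^\eps/\eps$ with $\dn F$ in place of $\dn\Phi$. Write $Z^i=Z^{\alpha^i,\nu^*}$ and $\rho=\sum_{i\ge1}w_i\rho^{\alpha^i}$.

\smallskip\noindent
\emph{Step 2: case (I).} Here $Z^{\eps,i}=Z^i$, $\mu^\eps=\nu^*$ and $\rho^\eps=\rho$. By Definition \ref{def:diff} and dominated convergence in \eqref{eq:quot}, the first two limits in \eqref{eq:limits} hold almost everywhere. Both $|h^\eps/\eps|^2$ and $|g^\eps/\eps|$ are bounded by $C(1+|Z^*|^2+\fs(\nu^*)+\fs(\rho))$, so these limits also hold in norm.

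The same bounds, with $Z^i$ in place of $Z^*$, show that $\Phi(Z^i,\nu^\eps)\to\Phi(Z^i,\nu^*)$ in $L^2$ and $F(Z^i,\nu^\eps)\to F(Z^i,\nu^*)$ in $L^1$. The local Lipschitz property of $R$ gives the third limit.

\smallskip\noindent
\emph{Step 3: case (H4).} We have $\Gamma(q^\eps,\nu^*)=\nu^*+\eps(\rho-\nu^*)$. Hence \eqref{eq:mixdist}, \eqref{eq:E2}, \eqref{eq:E1} and \eqref{eq:couple} give
\begin{equation}\label{eq:small}
\bE\,\fm(\nu^\eps,\nu^*)^2+\sum_{i=0}^r\bE|Z^{\eps,i}-Z^i|^2+\sup_{s\in[0,1]}\bE\,\fm(\mu^{\eps,s},\nu^*)^2=O(\eps).
\end{equation}
The third limit in \eqref{eq:limits} follows from Lemma \ref{lem:usc}.

For the other two, restrict $\eps$ to a sequence tending to zero. Let $\Theta$ be the joint conditional law $\cL$ of the countable family $(Z^{\eps,i},Z^i)_{\eps,i}$. Consider the finite measure
$$
\mathbf Q=\bP(\d\omega,\d t)\,\Theta_t(\omega;\d\tilde z)\,\d s,\qquad s\in[0,1],
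$$
and denote the coordinates of $\tilde z$ by $\tilde Z^{\eps,i},\tilde Z^i$. Their joint distribution under $\mathbf Q$ is that of the original processes under $\bP$. Thus $\tilde Z^{\eps,i}\to\tilde Z^i$ in $L^2(\mathbf Q)$, and the two have the same action component. By \eqref{eq:small} and continuity,
$$
\dn\Phi(Z^{\eps,0},\mu^{\eps,s})(\tilde Z^{\eps,i})\to\dn\Phi(Z^*,\nu^*)(\tilde Z^i)
$$
in $\mathbf Q$-measure. The squared norm of the left side is at most
$$
C\big(1+|Z^{\eps,0}|^2+|\tilde Z^{\eps,i}|^2+\fs(\mu^{\eps,s})\big).
$$
This bound converges in $L^1(\mathbf Q)$, so it is uniformly integrable, and the convergence holds in $L^2(\mathbf Q)$. Sum over $i$, with weight $-1$ for $i=0$ and $w_i$ for $i\ge1$, and integrate in $(\tilde z,s)$. By \eqref{eq:quot} and Jensen's inequality, this gives the first limit. The same bound dominates $|\dn F|$, and the same argument in $L^1(\mathbf Q)$ gives the second.
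\end{proof}

\subsection{Selection of the Price}\label{ssec:select}

Put $M(\alpha)=2+\|\alpha\|_2^2+\|\alpha^*\|_2^2$ and $L(\alpha)=\ell(\alpha)+\kappa M(\alpha)$. Let $q$ and $q^\eps$ be as in Proposition \ref{prop:exp}. Theorem \ref{thm:pure} provides controls $\beta^k$ with
$$
\limsup_kJ(\beta^k)\le J(q^\eps),\qquad\limsup_k\Delta(\beta^k,\alpha^*)\le\eps\sum_iw_iM(\alpha^i).
$$
For small $\eps$ and large $k$, hypothesis \eqref{eq:slope} applies to $\beta^k$. Hence $J(q^\eps)\ge\Psi(0)-\kappa\eps\sum_iw_iM(\alpha^i)$. Insert Proposition \ref{prop:exp}, divide by $\eps$ and let $\eps\downarrow0$. Taking $h'=0$ in the definition of $\Psi^\diamond$, we obtain
\begin{equation}\label{eq:MO}
\Psi^\diamond\Big(\sum_iw_ih^{\alpha^i}\Big)+\sum_iw_iL(\alpha^i)\ge0.
\end{equation}
By homogeneity, this holds for all finite families of controls and all weights $w_i\ge0$.

Following \cite{MO}, define
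$$
\mathsf p(h):=\inf\Big\{\Psi^\diamond\Big(h+\sum_iw_ih^{\alpha^i}\Big)+\sum_iw_iL(\alpha^i)\Big\},\qquad h\in\sH,
$$
where the infimum runs over all such families and weights. Subadditivity of $\Psi^\diamond$ and \eqref{eq:MO} give $-\Psi^\diamond(-h)\le\mathsf p(h)\le\Psi^\diamond(h)$. Scaling the weights and concatenating families shows that $\mathsf p$ is sublinear.

By the Hahn--Banach theorem, there is a linear functional $P\le\mathsf p$. Since $P\le\Psi^\diamond$, it is continuous and belongs to $\partial\Psi$. For any $\alpha\in\sA$, the family consisting of $\alpha$ with weight one gives
$$
-P(h^\alpha)\le\mathsf p(-h^\alpha)\le\ell(\alpha)+\kappa M(\alpha).
$$
By Lemma \ref{lem:tax}, this is \eqref{eq:concl}.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor:ekeland}}

Ekeland's principle \cite{Ek} applies to a lower semicontinuous function that is bounded below on a complete metric space. For $J$ on $(\sA,\Delta)$, it gives a control $\alpha^*$ with $J(\alpha^*)+\kappa\Delta(\alpha^*,\bar\alpha)\le J(\bar\alpha)$ that satisfies \eqref{eq:slope} for all $\beta$. Both claims then follow from Theorem \ref{thm:main}. We check the two hypotheses.

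\emph{Completeness.} Suppose that $\sum_j\Delta(\alpha^j,\alpha^{j+1})<\infty$. Almost surely, the paths of $\alpha^j$ are eventually equal as elements of $L^2([0,T])$. Let $\alpha_t(\omega)$ be the eventual value of $\alpha^j_t(\omega)$ when there is one, and a fixed action otherwise. This process is predictable. The pathwise triangle inequality gives $\Delta(\alpha^j,\alpha)\le\sum_{l\ge j}\Delta(\alpha^l,\alpha^{l+1})$. Hence $\alpha\in\sA$ and $\alpha^j\to\alpha$.

\emph{Continuity.} Let $\Delta(\beta^k,\alpha)\to0$ and $E_k=\{\beta^k\ne\alpha\}$. Then $\P(E_k)\to0$ and $\E[\one_{E_k}\int_0^T|\beta^k_t|^2\d t]\to0$. By \eqref{eq:E1}, $Z^{\beta^k,\nu^\alpha}\to Z^\alpha$ in $L^2(\bP)$. Using \eqref{eq:couple}, \eqref{eq:E2} and then \eqref{eq:E1} again, we find
$$
\bE\big[|Z^{\beta^k}-Z^\alpha|^2+\fm(\nu^{\beta^k},\nu^\alpha)^2\big]\to0.
$$
Under (H4), Lemma \ref{lem:usc} gives $J(\beta^k)\to J(\alpha)$.

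In case (I), the two states agree up to the stopping time $T\wedge\inf\{t:\int_0^t\one_{\{\beta^k_s\ne\alpha_s\}}\d s>0\}$, and hence on $[0,T]$ outside $E_k$. Therefore
$$
\bE\int(1+|z'|^2)\,|\nu^{\beta^k}-\nu^\alpha|(\d z')\le\bE\big[\one_{E_k}(2+|Z^{\beta^k}|^2+|Z^\alpha|^2)\big]\to0.
$$
By \eqref{eq:lin} and the growth conditions, $F(Z^\alpha,\nu^{\beta^k})$ and $\Phi(Z^\alpha,\nu^{\beta^k})$ converge in measure to their values at $\nu^\alpha$. It follows that $c(Z^{\beta^k},\nu^{\beta^k})\to c(Z^\alpha,\nu^\alpha)$ in measure. Uniform integrability gives $J(\beta^k)\to J(\alpha)$.\hfill$\Box$

\section{Discussion and Special Cases}\label{sec:special}

\subsection{Differentiable Costs}

Let $\K=\{0\}$ and $R=0$. The player's cost function is
$$
F(t,z,\nu_t^*)+\int\dn F(t,\tilde z,\nu^*_t)(z)\,\nu^*_t(\d\tilde z).
$$
This is the running cost of the game in \cite{HS} for $t<T$, and its terminal cost for $t=T$. Assumptions 2.3 and 3.5 of \cite{HS} imply our Assumptions \ref{asm:state}(I) and \ref{asm:cost}, together with continuity in $\nu$. So invariance can be deleted from \cite[Theorem 3.6]{HS} exactly when $\sF_0$ is atomless. The sufficient condition for invariance in \cite[Assumption 7.2]{HS} includes continuity in $(x,a,\nu)$, and therefore implies (H3).

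Under (H1), Wasserstein continuity is not needed. Suppose, for example, that the conditional laws of $X_t$ have densities for all controls, and let $\sQ$ consist of the laws under which $x(T)$ has a density $m_\nu$. Then $F$ may contain the local coupling $\int\varphi(m_\nu(v))\,\d v$, where $\varphi\in C^1$, $\varphi(0)=0$ and $\varphi'$ is bounded. The corresponding tax is $\varphi'(m_{\nu^*_t}(X_t))$.

\subsection{Nonsmooth Costs}

For law-independent dynamics, the price can be located pointwise.

\begin{Prop}
Let Assumptions \ref{asm:state}(I) and \ref{asm:cost} hold, and let $P\in\partial\Psi_\alpha$. Then, $\bP$-almost everywhere, $P_t$ belongs to the Michel--Penot subdifferential of $R(t,Z^\alpha_t,\cdot)$ at $y_t=\Phi(t,Z^\alpha_t,\nu^\alpha_t)$.
\end{Prop}

\begin{proof}
Let $R^\diamond_t(v)$ be the Michel--Penot derivative of $R(t,Z_t^\alpha,\cdot)$ at $y_t$ in the direction $v$. It is progressive, since the supremum and the upper limit in its definition can be taken over countable sets. For $h,h'\in\sH$ and $s\le1$, the quotient
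$$
s^{-1}\big(R(Z^\alpha,y+sh'+sh)-R(Z^\alpha,y+sh')\big)
$$
is bounded in absolute value by the integrable process $C(1+|Z^\alpha|+|y|+|h|+|h'|)|h|$. Fatou's lemma gives $P(h)\le\Psi_\alpha^\diamond(h)\le\bE\,R^\diamond(h)$. Take $h=\one_Av$, with $A$ progressive and $v$ in a countable dense subset of $\K$. Then, almost everywhere, $\langle P_t,v\rangle\le R_t^\diamond(v)$ for these $v$, and by continuity for all $v$.
\end{proof}

\subsection{Law-Dependent Dynamics}

Suppose first that the coefficients $(b,\sigma,\sigma^0,\lambda,\lambda^0)(t,z,\nu)$ are Lipschitz in $(x,\nu)$, and that they and their continuous linear derivative in $\nu$ have linear growth. Let $\K=\V$, let $\Phi$ be this vector of coefficients, and put $B(t,z,y)=y$ and $R=0$. If $F$ satisfies Assumption \ref{asm:cost} and (H4), then Theorem \ref{thm:main} applies. The tax is the population average of the $\nu$-derivative of the Hamiltonian $F+\langle P,\Phi\rangle$. The price thus plays the role of the adjoint process, although the data need not be differentiable in the state.

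Differentiability in the law can be removed as well. Let $e:S\to\R^m$ be Borel and Lipschitz, for example $e(x,a)=x(T)$ or $e(x,a)=(x(T),a)$. Write $\mathcal W_1$ for the $1$-Wasserstein distance on $\sP_1(\R^m)$.

\begin{Cor}\label{cor:W1}
Suppose that the coefficients and the cost $c_0$ are Borel functions of $(t,z,\mu)$, $\mu\in\sP_1(\R^m)$, evaluated at $\mu=e_\sharp\nu_t$. Assume the following.
\begin{enumerate}[(i)]
\item The coefficients $b,\sigma,\sigma^0$ are $C$-Lipschitz in $(x,\mu)$ for $\|\cdot\|+\mathcal W_1$, and are bounded by $C(1+|z|)$ at $\mu=\delta_0$.
\item The same holds for $\lambda(\zeta),\lambda^0(\zeta)$, which are jointly Borel, with a constant $C(\zeta)$ in $L^2(\mathsf n+\mathsf n^0)$.
\item We have $|c_0(t,z,\delta_0)|\le C(1+|z|^2)$ and
$$
|c_0(t,x,a,\mu)-c_0(t,x',a,\mu')|\le C(1+\|x\|+\|x'\|+|a|)\|x-x'\|+C\,\mathcal W_1(\mu,\mu').
$$
\end{enumerate}
Then, on every basis and for every minimizer $\alpha^*$, there is a $\G$-progressive family of Lipschitz functions $p_t:\R^m\to\R$, with $p_t(0)=0$ and $\bE\operatorname{Lip}(p)^2<\infty$, such that $\alpha^*$ minimizes
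$$
\alpha\mapsto\bE\big[c_0(Z^{\alpha,\nu^*},e_\sharp\nu^*)+p(e(Z^{\alpha,\nu^*}))\big].
$$
\end{Cor}

\begin{proof}
Let $\mathrm{Lip}_0$ be the space of Lipschitz functions on $\R^m$ that vanish at zero. Let $\K$ be the closed span of the evaluations $\iota(v)$, $v\in\R^m$, in its dual. This Lipschitz-free space is separable, $\K^*=\mathrm{Lip}_0$, and $\iota$ is an isometry \cite{We}. Put $\iota(\mu)=\int\iota(v)\,\mu(\d v)$. Kantorovich--Rubinstein duality gives $|\iota(\mu)-\iota(\mu')|=\mathcal W_1(\mu,\mu')$.

The statistic $\Phi(\nu)=\iota(e_\sharp\nu)$ has derivative $\dn\Phi(z')=\iota(e(z'))$ and satisfies the conditions in (II) and (H4). Extend the cost, and each scalar component $\phi$ of the coefficients, by McShane's formula
$$
\bar\phi(t,z,y)=\inf_j\big\{\phi(t,z,\mu_j)+C|y-\iota(\mu_j)|\big\},
$$
where $(\mu_j)$ is dense in $\sP_1(\R^m)$. For the jump coefficients, use $C(\zeta)$ in place of $C$. The extensions are Borel, agree with $\phi$ at $y=\iota(\mu)$, are Lipschitz in $y$, and keep the Lipschitz bounds in $x$. They define $B$ and $R$, and (H4) holds with $F=0$. The tax given by Theorem \ref{thm:main} is $p_t(e(z))$, where $p_t(v)=\int p(v)\,\Lambda_t(\d\tilde z,\d p)$ and $\operatorname{Lip}(p_t)\le\int|p|\,\d\Lambda_t$.
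\end{proof}

\subsection{A Converse}

\begin{Prop}
Let Assumptions \ref{asm:state}, \ref{asm:cost} and \ref{asm:H} hold. Suppose that $\Psi=\Psi_{\alpha^*}$ has one-sided directional derivatives $\Psi'(h)$ at zero that are convex in $h$. This is the case if $\Psi$ is convex, or G\^ateaux differentiable at zero. Then $\alpha^*$ is part of a Nash equilibrium if and only if
$$
\frac{\d}{\d\eps}\Big|_{\eps=0+}J\big((1-\eps)[\alpha^*]+\eps q\big)\ge0\qquad\text{for every mixed control }q.
$$
\end{Prop}

\begin{proof}
Since $\Psi'$ is sublinear, $\Psi^\diamond(h)=\sup_{h'}(\Psi'(h+h')-\Psi'(h'))=\Psi'(h)$. By Proposition \ref{prop:exp}, the derivative equals the left side of \eqref{eq:MO} with $\kappa=0$. If it is always non-negative, Section \ref{ssec:select} produces an equilibrium price. Conversely, for an equilibrium price $P$ the derivative is at least $\sum_iw_i(P(h^{\alpha^i})+\ell(\alpha^i))$, which is non-negative by Lemma \ref{lem:tax}.
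\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Proof of Theorem \ref{thm:sharp}}

The ``if'' parts are cases (H1) and (H2) of Theorem \ref{thm:main}. For the converse, we construct a cost that rewards players with the same initial state for separating, and penalizes any delay in doing so.

\emph{The data.} Suppose that $\sF_0$ is not saturated. There is $A\in\sF_0$ with $\P(A)>0$ on which $\sF_0$ is generated, up to null sets, by events $A_1,A_2,\ldots\subset A$. Put $X_0=\one_A+\sum_j3^{-j}\one_{A_j}$ and let $\varrho$ be its law. Then $A=\{X_0\ge1\}$, and every $\sF_0$-measurable subset of $A$ belongs to $\sigma(X_0)$ up to a null set. If $A$ is an atom, we take $X_0=\one_A$.

Let $n=1$, $U=[0,1]$ and $\d X_t=\alpha_t\,\d t$. Let $\chi$ be the projection of $\R$ onto $[0,1]$, and put $u(x)=\chi((x(T)-x(0))/T)$. Let $\sQ$ consist of the laws under which $x(0)$ has distribution $\varrho$. All flows $\nu^\alpha$ take values in $\sQ$, since $X_0$ is independent of $\sG$.

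For $\nu\in\sQ$, let $\bar u_\nu(v)\in[0,1]$ be the conditional mean of $u$ under $\nu$ given $x(0)=v$. We use the limit of the conditional means given the dyadic intervals containing $v$, and zero where this limit is undefined. This version is jointly Borel. For fixed $\nu$ and $\rho$, it is affine along the segment joining them, for $\varrho$-almost every $v$. Set $F=0$ for $t<T$, and
$$
F(T,z,\nu)=\one_{\{0<u(x)<1\}}-\int_{\{v\ge1\}}\bar u_\nu(v)(1-\bar u_\nu(v))\,\varrho(\d v).
$$
This cost is differentiable along mixtures, with the bounded derivative
$$
\dn F(T,z,\nu)(z')=\one_{\{x'(0)\ge1\}}\big(2\bar u_\nu(x'(0))-1\big)\,u(x').
$$
So the data are admissible.

If $A$ is an atom, the integral in $F$ equals $\P(A)m(\nu)(1-m(\nu))$, where
$$
m(\nu)=\P(A)^{-1}\int u(x)\chi(x(0))\,\nu(\d z).
$$
This formula extends $F$ to all of $\sP_2(S)$, with derivative $(2m(\nu)-1)u(x')\chi(x'(0))$. Both are bounded and weakly continuous in $\nu$, and $F$ is lower semicontinuous in $(x,\nu)$. So the data belong to the class in (ii).

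\emph{A minimizer exists.} Fix $\alpha\in\sA$ with state $X$, and put
$$
Y=\E[u(X)\,|\,X_0,\sG],\qquad Q=\P(0<u(X)<1\,|\,X_0,\sG).
$$
Testing against products of functions of $X_0$ and $\sG$-measurable variables shows that $Y=\bar u_{\nu^\alpha_T}(X_0)$. The event
$$
E=\{X_t=X_0+t\ \text{ for all sufficiently small }t\}
$$
belongs to $\sF_0$, because the filtration is right-continuous. Hence $A\cap E$ and $A\setminus E$ belong to $\sigma(X_0)$ up to null sets. We have $u(X)>0$ on $E$ and $u(X)<1$ outside $E$. Therefore
\begin{equation}\label{eq:germ}
1-Y\le Q\quad\text{on }A\cap E,\qquad\qquad Y\le Q\quad\text{on }A\setminus E.
\end{equation}
It follows that $J(\alpha)=\E[Q-\one_AY(1-Y)]\ge0=J(0)$.

\emph{No approximate equilibrium exists.} Consider the game determined by this arbitrary control $\alpha$, and the deviation $\beta_t=\one_{A\setminus E}$. Since $u(X^\beta)=\one_{A\setminus E}$,
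$$
J_g(\alpha)-J_g(\beta)=\E\big[Q+\one_A(2Y-1)(Y-\one_{A\setminus E})\big].
$$
By \eqref{eq:germ}, the integrand is at least $2Y^2-2Y+1\ge\frac12$ on both $A\cap E$ and $A\setminus E$. It is non-negative outside $A$. Thus there is no $\eps$-equilibrium with $\eps<\P(A)/2$.\hfill$\Box$

\subsection{A Problem That Is Not Invariant}

Conditions (H1) and (H2) do not imply invariance, as Tanaka's equation shows. Take $d=1$, no other noise, $U=\{-1,1\}$, $X_0=0\in\R^2$, and
$$
\d X^1_t=\alpha_t\,\d W_t,\qquad\d X^2_t=(|X^1_t|-\alpha_tX^1_t)\,\d t,\qquad J(\alpha)=\P(X^2_T>0).
$$
If $\F$ is generated by a Brownian motion $\hat W$ and $W=\int\sgn(\hat W)\,\d\hat W$, then $\alpha=\sgn(\hat W)$ has cost zero.

Now let $\F$ be generated by $W$ and an independent saturated $\sigma$-algebra $\sF_0$. For any control, $X^1$ is a Brownian motion independent of $\sF_0$. Also $X^1=\Upsilon(V,W)$ for a Borel map $\Upsilon$ and a real $\sF_0$-measurable variable $V$. On $\{X^2_T=0\}$ we have $\alpha_t=\sgn(X^1_t)$ for almost every $t$, so $W$ coincides there with $W'=\int\sgn(X^1)\,\d X^1$. The triples $(V,W',X^1)$ and $(V,W',-X^1)$ have the same law. Hence
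$$
\P(X^2_T=0)\le\P\big(X^1=\Upsilon(V,W')\big)\le\tfrac12,
$$
and the value on this basis is at least $\frac12$. A gap persists after adding any admissible mean field cost whose total oscillation is below $\frac12$. Theorem \ref{thm:main} applies to all these problems on the second basis, although none of them is invariant.

\subsection{A Price at a Kink}

In the remaining examples there is no common noise and $T=1$. Let $U=[-1,1]$, $X_0=0$, and
$$
\d X_t=(\alpha_t+2|\E\alpha_t|)\,\d t+\d W_t,\qquad J(\alpha)=\E\Big[\int_0^1\tfrac12\alpha_t^2\,\d t+X_1\Big].
$$
Then (H4) holds with $\K=\R$ and $\Phi=\int a\,\d\nu$, and $\alpha^*=0$ is optimal. We have $\Psi(h)=2\E\int_0^1|h_t|\,\d t$, so the prices are the processes with $|P_t|\le2$ and $P_1=0$. The player minimizes $\frac12a^2+(1+\E P_t)a$ at each time. Thus $\alpha^*$ is an equilibrium exactly when $\E P_t=-1$ for almost every $t$. Not every price works, and neither does the zero tax.

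\subsection{Limits of the Lipschitz Conditions}\label{ssec:limits}

\emph{H\"older costs.} Fix $\theta\in(0,1)$. Let $U=[0,1]$, $X_0=0$, $\Phi=\int a\,\d\nu$, and
$$
\d X_t=\E[\alpha_t]\,\d t,\qquad J(\alpha)=|X_1|^\theta-\E\int_0^1\alpha_t^\theta\,\d t.
$$
All of (H4) holds, except that the terminal cost is only H\"older continuous in the state. By Jensen's inequality, $\alpha^*=0$ is optimal. For any $P\in\sH^*$, the running tax is $p_ta$ with $p_t=\E P_t$, and the player cannot influence her state. The deviation $\alpha_t=(2+2|p_t|)^{-1/(1-\theta)}$ satisfies $p_t\alpha_t-\alpha_t^\theta\le-\frac12\alpha_t^\theta<0$. So no $P\in\sH^*$ makes $\alpha^*$ a best response.

\emph{Other Wasserstein distances.} In Corollary \ref{cor:W1}, $\mathcal W_1$ cannot be replaced by $\mathcal W_r$ for any $r\in(1,2]$. Let $U=[0,1]$ and $e(x,a)=a$. Let the state be constant in time and standard normal, and put
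$$
J(\alpha)=\int_0^1\Big(K\,(\E\alpha_t^r)^{1/r}-\E[X_0\alpha_t]\Big)\d t,\qquad K=\|X_0\|_{L^{r/(r-1)}}.
$$
The mean field term is $K\mathcal W_r(\mu,\delta_0)$, and $\alpha^*=0$ is optimal by H\"older's inequality. Under any finite tax $p_t(a)$, the player gains by choosing $a=1$ on the event $\{X_0>p_t(1)-p_t(0)\}$, which has positive probability.

\section{Purification}\label{sec:pure}

This section shows that mixed controls can be imitated on the given basis. Its proof uses only Lemmas \ref{lem:state} and \ref{lem:usc} among the earlier results.

\begin{Thm}\label{thm:pure}
Let Assumptions \ref{asm:state}, \ref{asm:cost} and \ref{asm:H} hold, and let $q=\sum_{i=0}^rw_i[\alpha^i]$ be a mixed control. There are controls $\beta^k\in\sA$ with
$$
\limsup_kJ(\beta^k)\le J(q),\qquad\limsup_k\Delta(\beta^k,\alpha^0)\le\sum_{i=1}^rw_i\big(2+\|\alpha^i\|_2^2+\|\alpha^0\|_2^2\big).
$$
\end{Thm}

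Throughout, $\eta=\nu^q$ and $Z^i=Z^{\alpha^i,\eta}$, so that $\eta=\sum_iw_i\cL(Z^i)$.

\subsection{Saturated Bases}

Assume (H1). Choose a countable algebra of events, generating a $\sigma$-algebra $\sC$, such that the common noise is $\sC$-measurable and each $Z^i$ is $\sC\otimes\sB([0,T])$-measurable. Let $\sC_0$ be generated by the variables $\P(A\,|\,\sF_0)$, with $A$ in this algebra. By \eqref{eq:maharam}, there is an $\sF_0$-measurable $\xi$ with law $(w_i)$ that is independent of $\sC_0$. For $A$ in the algebra,
$$
\P(\{\xi=i\}\cap A)=\E\big[\one_{\{\xi=i\}}\P(A\,|\,\sF_0)\big]=w_i\P(A).
$$
So $\xi$ is independent of $\sC$.

The control $\beta=\alpha^\xi$ satisfies $Z^\beta=Z^\xi$, because $\sF_0$-measurable indicators commute with stochastic integrals. Independence gives $\nu^\beta=\eta$, $J(\beta)=J(q)$ and the bound on $\Delta(\beta,\alpha^0)$. We take $\beta^k=\beta$.

\subsection{Mixing Coins}

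In the other cases an independent coin need not exist, and we use a sequence of coins that becomes independent in the limit. We choose independent variables $\xi_k$ with law $(w_i)$, and times $t_k$, as follows.
\begin{itemize}
\item Under (H2), $t_k=0$ and the $\xi_k$ are $\sF_0$-measurable. This is possible because $\sF_0$ is atomless.
\item Under (H3) or (H4), $t_k=2^{-k}T$ and $\xi_k$ is a function of $W_{t_k}-W_{t_{k+1}}$.
\end{itemize}
In both cases $\xi_k$ is $\sF_{t_k}$-measurable, and the sequence is independent of $\sG':=\sG\vee\sigma(N)$.

\begin{Lem}\label{lem:mix}
For every integrable $V$ and every $i$, $\ \E[\one_{\{\xi_k=i\}}V\,|\,\sG']\to w_i\,\E[V\,|\,\sG']$ in $L^1$.
\end{Lem}

\begin{proof}
By density, we may assume that $V$ is bounded. Put $e_k=\one_{\{\xi_k=i\}}-w_i$ and $V_k=\E[e_kV\,|\,\sG']$. By independence, the variables $e_kV_k$ are orthogonal in $L^2$. Hence
$$
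\sum_{k\le K}\E V_k^2=\E\Big[V\sum_{k\le K}e_kV_k\Big]\le(\E V^2)^{1/2}\Big(\sum_{k\le K}\E V_k^2\Big)^{1/2}.
$$
So $\sum_k\E V_k^2\le\E V^2$, and $V_k\to0$ in $L^2$.
\end{proof}

The supremum norm on $\sD$ is not separable. In the next lemma we recover separability by conditioning on the jump times, which is why $N$ is included in $\sG'$.

\begin{Lem}\label{lem:laws}
We have $\bE\,\fm(\cL(Z^{\xi_k}),\eta)^2\to0$.
\end{Lem}

\begin{proof}
We have $\E\,\fm(\cL(Z^{\xi_k})_t,\eta_t)^2\le4\sum_i\E|Z^i_t|^2$, which is $\pi$-integrable. So it suffices to argue for a fixed $t$.

Let $s_1,s_2,\ldots$ be $\sG'$-measurable times in $[0,T]$ that list $T$, the rationals in $[0,T]$, and the jump times of $N$ and $N^0$. Almost surely, the states jump only at these times. A c\`adl\`ag path with this property is a uniform limit of finite sums $\sum_lv_l\one_{[s_l,T]}$ with rational vectors $v_l$. Pair these countably many random paths with a countable dense subset of $U$. We obtain bounded, $\sG'$-measurable, $S$-valued variables $\zeta_1,\zeta_2,\ldots$ whose closure almost surely contains each $Z^i_t$.

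Fix $\eps>0$. Let $\hat Z^i$ be the first point nearest to $Z^i_t$ among $\zeta_1,\dots,\zeta_K$, and let $A_{ij}$ be the event that it has index $j$. By dominated convergence, we can choose $K$ so that $\sum_i\E|Z^i_t-\hat Z^i|^2\le\eps$. Given $\sG'$, the law of $\hat Z^{\xi_k}$ and the $w$-mixture of the laws of the $\hat Z^i$ are
$$
\sum_{i,j}\P(\{\xi_k=i\}\cap A_{ij}\,|\,\sG')\,\delta_{\zeta_j}\qquad\text{and}\qquad\sum_{i,j}w_i\,\P(A_{ij}\,|\,\sG')\,\delta_{\zeta_j}.
$$
By Lemma \ref{lem:mix}, their expected total variation distance tends to zero. This remains true after averaging both measures given $\sG$. The averaged measures are carried by a fixed bounded set, so their expected squared $\fm$-distance also tends to zero. The triangle inequality and \eqref{eq:couple} now give
$$
\limsup_k\E\,\fm(\cL(Z^{\xi_k})_t,\eta_t)^2\le6\eps.
$$
Since $\eps$ is arbitrary, the lemma follows.
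\end{proof}

\subsection{Proof of Theorem \ref{thm:pure} under (H2), (H3) or (H4)}

Let $\alpha^{k,i}$ equal $\alpha^0$ on $[0,t_k]$ and $\alpha^i$ on $(t_k,T]$, and put $\beta^k=\alpha^{k,\xi_k}$. This is a control. It agrees with $\alpha^0$ on $\{\xi_k=0\}$, so
$$
\Delta(\beta^k,\alpha^0)\le\sum_{i=1}^r\E\Big[\one_{\{\xi_k=i\}}\Big(2+\int_0^T(|\alpha^i_t|^2+|\alpha^0_t|^2)\,\d t\Big)\Big]+\E\int_0^{t_k}|\alpha^0_t|^2\,\d t.
$$
Lemma \ref{lem:mix} gives the required bound on $\Delta$.

The frozen states $X^{\alpha^{k,i},\eta}$ agree on $[0,t_k]$, and $\xi_k$ is $\sF_{t_k}$-measurable. Thus $\sum_i\one_{\{\xi_k=i\}}X^{\alpha^{k,i},\eta}$ is adapted and solves the frozen equation with control $\beta^k$. By uniqueness, it equals $X^{\beta^k,\eta}$. Since $\alpha^{k,i}$ and $\alpha^i$ differ only on $[0,t_k]$, \eqref{eq:E1} gives
$$
\bE|Z^{\beta^k,\eta}-Z^{\xi_k}|^2\le\sum_i\bE|Z^{\alpha^{k,i},\eta}-Z^i|^2\to0.
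$$
Together with \eqref{eq:couple} and Lemma \ref{lem:laws}, this shows that $\bE\,\fm(\Gamma([\beta^k],\eta),\eta)^2\to0$. By \eqref{eq:E2} and then \eqref{eq:E1},
$$
\bE\,\fm(\nu^{\beta^k},\eta)^2\to0,\qquad\bE|Z^{\beta^k}-Z^{\xi_k}|^2\to0.
$$
The action components of $Z^{\beta^k}$ and $Z^{\xi_k}$ differ only on $[0,t_k]$. Under (H2), the two processes coincide $\bP$-almost everywhere. Under (H3) or (H4), $c$ is upper semicontinuous in $(x,\nu)$. In each case Lemma \ref{lem:usc} applies and gives
$$
\limsup_k\big(J(\beta^k)-\bE\,c(Z^{\xi_k},\eta)\big)\le0.
$$
Finally, by Lemma \ref{lem:mix},
$$
\bE\,c(Z^{\xi_k},\eta)=\sum_i\E\Big[\one_{\{\xi_k=i\}}\int c(t,Z^i_t,\eta_t)\,\pi(\d t)\Big]\to\sum_iw_i\,\cJ(\alpha^i,\eta)=J(q).
$$
This proves the theorem.\hfill$\Box$

\end{document}
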